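# Tight bounds for the star algorithm for min-sum p-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Guttman-Beck and Hassin for metric min-sum $p$-clustering returns an optimal partition into stars, whose cost is at most twice the optimum. We determine how far this guarantee can be improved. For two equal-sized sets the worst-case ratio, previously known to lie between 1.686 and 1.7, is exactly $13-8\sqrt2$. For $p$ equal-sized sets it is $2-\Theta(p^{-4})$, and is less than 2 for every $p$. In contrast, it is exactly 2 for every $p\ge2$ when arbitrary sizes may be given, and for every $p\ge3$ when the sizes are free.

*Keywords:* Approximation algorithm; $p$-clustering; Balanced $p$-median; Worst-case ratio

## 1. Introduction

Consider a complete graph on a set $V$ of $n$ nodes, with nonnegative edge lengths obeying the triangle inequality. The *cost* of a partition of $V$ is the sum of the lengths of the edges inside its parts. In *min-sum $p$-clustering* we seek a cheapest partition into $p$ nonempty sets, whose sizes are either given or free.

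Guttman-Beck and Hassin [6] replace the cost by a simpler objective. Each set receives a center, and is charged its size times the total length of the edges from the center to its members. Their algorithm, which we call the *star algorithm*, minimizes this objective in polynomial time for fixed $p$. They proved that its ratio is at most 2, and remarked that the true factor might be smaller. For two equal-sized sets they placed the ratio between 1.686 and 1.7.

We prove the following bounds on the worst-case ratio of this algorithm.

| Sizes | Number of sets | Ratio | Theorem |
|---|---|---|---|
| given, arbitrary | each $p\ge2$ | $2$ | 3.1 |
| free | each $p\ge3$ | $2$ | 3.3 |
| equal | each $p\ge2$ | between $2-\frac{32}{p^4}$ and $2-\frac1{p^2(p+1)^2}$ | 4.4, 4.5 |
| equal | $p=2$ | $13-8\sqrt2=1.68629\ldots$ | 5.2 |

The main result is the third line. Its upper bound rests on decomposing $V$ into common transversals of the optimal and the returned partitions. The same argument indicates what a bad example must look like, and leads to a construction with the matching exponent. We also consider returning the cheapest of all the partitions that the algorithm examines. Even for equal sizes, the ratio of this variant tends to 2 as $p$ grows (Theorem 6.1).

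The star objective is now known as *balanced $p$-median*, and its factor-2 relation to min-sum clustering has become a standard tool. It underlies the algorithm of Bartal, Charikar and Raz [1] and the $O(\log n)$-approximation of Behsaz et al. [2] for unbounded $p$, and it is used in the recent coreset work of Dallal and Krauthgamer [4]. For free sizes, other methods give approximation schemes: see Indyk [7] for $p=2$, and Fernandez de la Vega et al. [5] and Karthik et al. [8] for fixed $p$. Hardness for unbounded $p$ is studied in [3]. Our lower bounds are not hardness results. They measure, unconditionally, what is lost by optimizing the star objective. To our knowledge, the bounds of [6] were the best available on this loss.

We write $l(u,v)$ for the length of an edge, with $l(v,v)=0$. Further, $l(X)$ is the total length inside $X$, $l(v,X)=\sum_{u\in X}l(v,u)$, and $l(X,X')$ is the total length between disjoint sets $X,X'$. For a function $f$ on the nodes, $f(X)=\sum_{v\in X}f(v)$. The minimum cost is $opt$, the cost of the returned partition is $apx$, and the worst-case ratio is the supremum of $apx/opt$ over instances with $opt>0$. All our bounds hold however the algorithm breaks ties.

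## 2. The star partitioning problem

A *star partition* is a feasible partition $P_1,\dots,P_p$ with centers $x_j\in P_j$. The nodes of $P_j$ are *attached* to $x_j$. The *value* of the star partition is $\sum_j|P_j|\,l(x_j,P_j)$, and the algorithm returns one of minimum value $S^*$. It is shown in [6] that $apx\le S^*\le 2opt$.

As in [6, Lemma 4.1], the triangle inequality gives, for a node $z$ and disjoint sets $X,X'$,
$$l(X)\le |X|\,l(z,X),\qquad |X'|\,l(X)\le|X|\,l(X,X').\tag{1}$$

When all sizes equal $k$ we put $T=S^*/k$. The exchange in the next proof also occurs in [6, Lemma 4.6].

**Lemma 2.1.** *Let all sizes equal $k$. For any distinct nodes $c_1,\dots,c_p$ and any partition $Q_1,\dots,Q_p$ into sets of size $k$, we have $T\le\sum_i l(c_i,Q_i)$.*

**Proof.** Suppose that $c_i\in Q_j$ with $j\ne i$. Exchange $c_i$ with any $v\in Q_i$. The sum changes by $l(c_j,v)-l(c_j,c_i)-l(c_i,v)\le0$, and the number of centers lying in their own sets increases. Repeating this step, we reach a star partition. □

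The next lemma removes ties from our examples.

**Lemma 2.2.** *Fix $p$ and $\alpha,\beta>0$. Consider instances with $n\to\infty$, bounded lengths, given sizes $k_i=\Omega(n)$, and $opt\le(\beta+o(1))n^2$. Suppose that each has a star partition of value $S^*+O(n)$ and cost at least $(\alpha-o(1))n^2$. Then there are instances with the same sizes in which every optimal star partition has cost at least $(\alpha/\beta-o(1))opt$.*

**Proof.** Let the given star partition have sets $P_j$ and centers $x_j$. Call the edges from $x_j$ to the other nodes of $P_j$ *spokes*. With $\varepsilon=n^{-1/2}$, add $\varepsilon$ to the length of each spoke and $2\varepsilon$ to that of every other edge. This preserves the triangle inequality and changes every cost by $o(n^2)$.

Let $M=S^*+\varepsilon\sum_i k_i(k_i-1)$, where $S^*$ refers to the old lengths. The given star partition now has value $M+O(n)$. A star partition that attaches $N$ nodes by edges other than spokes has value at least $M+\varepsilon N\min_i k_i$. Hence an optimal one has $N=O(\sqrt n)$.

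Disregard these $N$ nodes and the centers of both partitions. Every remaining node of $P_j$ lies on only one spoke, so it is still attached to $x_j$. The cost is therefore at least $\sum_jl(P_j)-O(n^{3/2})$. □

A *pile* is a set of nodes at mutual distance 0. If all lengths outside piles lie in $[1,2]$, and the nodes of each pile have identical distances to the other nodes, then the triangle inequality holds.

**Lemma 2.3.** *Let all sizes equal $k$. Let $V$ be the disjoint union of a set $Y$ of $k$ nodes and of piles whose sizes are multiples of $k$. If all lengths outside these piles lie in $[1,2]$, then $T\ge\min_{v\in V}l(v,Y)-p$.*

**Proof.** Consider an optimal star partition. Suppose that some pile $Z$ contains fewer than $|Z|/k$ centers. Then at least $k$ nodes of $Z$, and at least $k-p$ nodes of $Y$, are at distance at least 1 from their centers. Thus $T\ge2k-p$, which suffices.

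Otherwise, set aside $|Z|/k$ centers in each pile $Z$. Exactly one center $c$ remains. Let $Y'$ consist of the nodes of $Y$ attached to piles that do not contain $c$. The sets centered in such a pile $Z$ have total size $|Z|$. Hence at least $|Y'|$ nodes of these piles are attached outside their own pile. Each node of $Y\setminus Y'$ is attached to $c$ or to a center at distance 0 from $c$. Therefore
$$T\ge2|Y'|+l(c,Y\setminus Y')\ge l(c,Y).\qquad\square$$

## 3. Clustering into p sets

An example for $p$ sets yields one for $p+1$ sets. Add a node sufficiently far from all the others and, if the sizes are given, add the size 1. Every optimal star partition makes the new node a singleton. It is therefore enough to treat the smallest $p$ in Theorems 3.1 and 3.3.

**Theorem 3.1.** *With arbitrary given sizes, the worst-case ratio is 2 for every $p\ge2$.*

**Proof.** Let $p=2$, with sizes $k\ge3$ and $K=k(k-1)-1$. Take a pile $Z$ of $K$ nodes and a set $Y$ of $k$ nodes. Edges inside $Y$ have length 2, and edges between $Y$ and $Z$ have length 1. Then $opt\le l(Y)=k(k-1)$.

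Suppose that the set of size $K$ contains $j$ nodes of $Y$. If $j=0$, the value is $2k(k-1)$. If $j\ge1$, both centers are best chosen in $Z$, and the value is $Kj+k(k-j)$. The minimum is $2k(k-1)-1$, attained only for $j=1$. Hence
$$apx=(K-1)+(k-1)^2=2k^2-3k-1.$$
Let $k\to\infty$. □

For three sets, sizes of the same order are enough. In the next two proofs $Y=Y_1\cup Y_2$, where $|Y_1|=|Y_2|=m$. Edges inside $Y_1$ or $Y_2$ have length 2, and edges between them have length 1. Thus $l(v,Y)=3m-2$ for $v\in Y$, and $l(Y)=3m^2-2m$.

**Theorem 3.2.** *For three sets with given sizes in proportion $2:3:4$, the worst-case ratio is 2.*

**Proof.** Let the sizes be $2m,3m,4m$. Add to $Y$ a pile $Z_1$ of $3m$ nodes and a pile $Z_2$ of $4m$ nodes. Edges between $Z_i$ and $Y_i$ have length 1, and all remaining edges have length 2. Then $opt\le l(Y)\le3m^2$.

Form the set $Z_1\cup Y_1$, a set consisting of $Y_2$ and $m$ nodes of $Z_2$, and a set consisting of the rest of $Z_2$. With centers in the piles, the value is $6m^2$ and the cost is $6m^2-2m$. By Lemma 2.2 it remains to prove that $S^*\ge6m^2-O(m)$.

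In a star partition, say that $v\in P_j$ *pays* $|P_j|\,l(x_j,v)$. Suppose first that the sets centered in some pile have total size smaller than that pile. Then at least $m$ nodes of the pile and $2m-3$ nodes of $Y$ pay at least $2m$ each, as required. Otherwise each pile contains the center of one of the two larger sets, and there are two cases.

- The set of size $4m$ is centered in $Z_1$. Then both other sets are centered in $Z_2$. Each node of $Y_1$ pays at least $4m$, and each node of $Y_2$ pays at least $2m$.
- The sets of sizes $3m$ and $4m$ are centered in $Z_1$ and $Z_2$, respectively. Let $c$ be the third center. Each $v\in Y$ attached to a pile not containing $c$ can be matched with a distinct node of that pile attached elsewhere. Together they pay at least $5m\ge2m\,l(c,v)$. Every other $v\in Y$ pays at least $2m\,l(c,v)$ by itself. The value is thus at least $2m\,l(c,Y)\ge2m(3m-2)$. □

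**Theorem 3.3.** *With free sizes, the worst-case ratio is 2 for every $p\ge3$.*

**Proof.** Let $p=3$ and $m\ge2$. Add to $Y$ a pile $Z$ of $m-1$ nodes and a node $z$ at distance $4m-3$ from $Z$. Place $Z\cup\{z\}$ so far from $Y$ that no set of an optimal star partition meets both. The partition $Y,Z,\{z\}$ gives $opt\le3m^2$.

A star partition having $Y$ as one of its sets has value at least $6m^2-4m$. The alternative is to keep $Z\cup\{z\}$ whole and split $Y$ into sets of sizes $k_1,k_2$. The value is then at least
$$m(4m-3)+k_1(k_1-1)+k_2(k_2-1)\ge6m^2-5m.$$
Equality is attainable, and it forces each part of $Y$ to consist of a center and $m-1$ nodes from the opposite side. Hence
$$apx=(m-1)(4m-3)+2(m-1)^2=(m-1)(6m-5).$$
Let $m\to\infty$. □

## 4. Clustering into p equal-sized sets

Let $p\ge2$, let all sizes equal $k$, and denote the worst-case ratio over all $k$ by $\rho_p$. Let $P_1,\dots,P_p$ be the returned partition, and let $r(v)$ be the distance from $v$ to its center. Thus $r(V)=T$.

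Let $O_1,\dots,O_p$ be a partition of minimum cost. Define
$$w(v)=\frac{l(v,O_i)}k\quad(v\in O_i),\qquad \sigma_i=\min_{v\in O_i}w(v),\qquad\sigma=\sum_i\sigma_i.$$
Choosing the best center in each $O_i$ shows that
$$T\le k\sigma\le w(V)=\frac{2opt}{k}.\tag{2}$$
Put $\gamma=w(V)-T\ge0$.

A *cell* is a nonempty set of the form $O_i\cap P_j$. Define the *excess* of a cell $X$ by
$$e(X)=r(X)-\frac{l(X)}{|X|}.$$
By (1), $0\le e(X)\le r(X)$. Finally, put $F=\sum_X|X|\,e(X)$, where the sum is over all cells.

We will show that excess in large cells keeps $apx$ below $2opt$, that there must be substantial excess, and that very small cells cannot hold all of it.

**Lemma 4.1.** $2opt-apx\ge k\gamma+F$.

**Proof.** For $u,v$ in different cells of $P_j$, use $l(u,v)\le r(u)+r(v)$. This gives
$$apx\le\sum_X\bigl(l(X)+(k-|X|)r(X)\bigr)=kT-F.$$
By (2), $kT=2opt-k\gamma$. □

**Lemma 4.2.** $\displaystyle\sum_Xe(X)\ge\frac{k\sigma}{p+1}-\gamma$.

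**Proof.** For a cell $X\subseteq O_i$, (1) gives
$$k\,w(X)=2l(X)+l(X,O_i\setminus X)\ge(k+|X|)\frac{l(X)}{|X|}.$$
Since $w(X)\ge\sigma_i|X|$, it follows that
$$\frac{l(X)}{|X|}\le w(X)-\frac{|X|\,w(X)}{k+|X|}\le w(X)-\sigma_i\frac{|X|^2}{k+|X|}.$$
The set $O_i$ has at most $p$ cells, of total size $k$. By the Cauchy–Schwarz inequality,
$$\sum_{X\subseteq O_i}\frac{|X|^2}{k+|X|}\ge\frac{k^2}{pk+k}=\frac k{p+1}.$$
Summing over all cells, we obtain $\sum_Xe(X)\ge T-w(V)+k\sigma/(p+1)$. □

Write $t^+=\max\{t,0\}$.

**Lemma 4.3.** $\displaystyle\sum_{v\in V}(r(v)-2\sigma)^+\le\gamma$.

**Proof.** Regard each node of $O_i\cap P_j$ as an edge joining $O_i$ to $P_j$. The resulting bipartite multigraph is $k$-regular, so by König's theorem it is a union of $k$ disjoint perfect matchings. Thus $V$ splits into $k$ *transversals*, each meeting every $O_i$ and every $P_j$ exactly once.

Take two of them, possibly equal, say $R=\{v_1,\dots,v_p\}$ and $R'=\{v'_1,\dots,v'_p\}$, with $v_i,v'_i\in O_i$. Simultaneously move each $v_i$ to the set $P_j$ that contains $v'_i$. Every set loses one node and gains one. By Lemma 2.1 and the triangle inequality,
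$$r(R)\le\sum_i l(v_i,v'_i)+r(R').$$
As $R'$ runs over the $k$ transversals, $v'_i$ runs over $O_i$. Averaging and using (2), we get
$$r(R)\le w(R)+T/k\le w(R)+\sigma.$$
Since $r\ge0$ and $w(R)\ge\sigma$,
$$\sum_{v\in R}(r(v)-2\sigma)^+\le(r(R)-2\sigma)^+\le w(R)-\sigma.$$
Summing over $R$ gives the bound $w(V)-k\sigma$, which is at most $\gamma$. □

**Theorem 4.4.** *For $p\ge2$ equal-sized sets,*
$$apx\le\Bigl(2-\frac1{p^2(p+1)^2}\Bigr)opt.$$

**Proof.** Let $e'(X)=\min\{e(X),2\sigma|X|\}$. Since $e(X)\le r(X)$, we have $e(X)-e'(X)\le\sum_{v\in X}(r(v)-2\sigma)^+$. Lemmas 4.2 and 4.3 now give
$$\sum_Xe'(X)\ge\frac{k\sigma}{p+1}-2\gamma.\tag{3}$$

Put $\tau=k/(p^2(p+1))$. Every cell satisfies
$$e'(X)\Bigl(1-\frac{|X|}\tau\Bigr)\le\frac{\sigma\tau}2.$$
Indeed, the left side is nonpositive if $|X|\ge\tau$, and otherwise it is at most $2\sigma|X|(1-|X|/\tau)\le\sigma\tau/2$. There are at most $p^2$ cells, so
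$$\sum_Xe'(X)\le\frac F\tau+\frac{p^2\sigma\tau}2=\frac F\tau+\frac{k\sigma}{2(p+1)}.\tag{4}$$
By (3) and (4), $k\sigma/(2(p+1))\le F/\tau+2\gamma$. Using $w(V)\le k\sigma+\gamma$ and $k/\tau\ge3$, we obtain
$$\frac{w(V)}{2(p+1)}\le\frac F\tau+3\gamma\le\frac{F+k\gamma}\tau.$$
Hence, by Lemma 4.1 and (2),
$$2opt-apx\ge\frac{\tau\,w(V)}{2(p+1)}=\frac{opt}{p^2(p+1)^2}.\qquad\square$$

The proof suggests that a bad instance should spread its excess over about $p^2$ cells, each of size about $k/p^3$. The following construction does so.

**Theorem 4.5.** *If $p=q+h$, with integers $q\ge2$ and $h\ge1$, then*
$$\rho_p\ge2-\frac2{q^2(q+1)h}.$$
*Consequently $\rho_p\ge2-32/p^4$ for every $p\ge2$.*

**Proof.** Let $k=q^2hg$, where $g\to\infty$ is an integer. The node set consists of

- a set $Y$ of $k$ nodes, divided into equal parts $Y_0,\dots,Y_{q-1}$;
- a pile $Z_0$ of $(q-1)k$ nodes;
- piles $Z_1,\dots,Z_h$ of $k$ nodes each.

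The edges of length 1 are those joining

- different parts of $Y$;
- $Z_0$ to $Y_a$, for $a\ge1$;
- $Z_b$ to $Y_0\cup Z_0$, for $b\ge1$.

All other edges outside piles have length 2.

The sum $l(v,Y)$ equals $k+k/q-2$ for $v\in Y$, and $k+k/q$ for $v\in Z_0$. For the other nodes it equals $2k-k/q\ge k+k/q$. Lemma 2.3 gives $T\ge k+k/q-O(1)$. Taking $Y$ as one set and dividing the piles into sets of size $k$ gives
$$opt\le l(Y)\le\frac{k^2}2\Bigl(1+\frac1q\Bigr).$$

We now describe a star partition. From each $Z_b$, $b\ge1$, remove $q$ *groups* of $g$ nodes, and replace them by $qg$ nodes of $Y_0$. This uses all of $Y_0$ and produces $h$ sets of size $k$, which we center in their respective piles.

The other $q$ sets are indexed by $a=0,\dots,q-1$. Set $a$ receives one group from each of $Z_1,\dots,Z_h$ and, if $a\ge1$, the part $Y_a$. These are at most $k/q^2+k/q<k$ nodes. Complete the set to size $k$ with nodes of $Z_0$, one of which is its center. The completions use
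$$qk-\frac kq-\frac{(q-1)k}q=(q-1)k$$
nodes, which is all of $Z_0$.

The nodes of $Y$ and the $k/q$ nodes of the groups are at distance 1 from their centers. All other nodes are at distance 0. The value is therefore $k(k+k/q)=S^*+O(k)$.

In each set, the distance between two nodes equals the sum of their distances to the center, unless they lie in the same group. In that case it is smaller by 2. There are $qh$ groups, so the cost is
$$(k-1)\Bigl(k+\frac kq\Bigr)-qh\,g(g-1)=k^2\Bigl(1+\frac1q-\frac1{q^3h}\Bigr)-O(k).$$
Lemma 2.2 gives the first claim.

For $p\ge3$, take $q=\lceil p/2\rceil$ and $h=\lfloor p/2\rfloor$. Both $q^2$ and $(q+1)h$ are at least $p^2/4$, which gives the second claim. For $p=2$ that claim is trivial. □

## 5. Clustering into 2 equal-sized sets

Let the returned sets be $P,Q$, with centers $x,y$. Following [6], put
$$A=P\cap O_1,\quad B=P\cap O_2,\quad C=Q\cap O_1,\quad D=Q\cap O_2.$$
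Then $|A|=|D|=a$ and $|B|=|C|=b$, where $a+b=k$. We number $O_1,O_2$ so that $a\ge b$. Define
$$u=l(x,A)+l(y,D),\qquad u'=l(x,B)+l(y,C),$$
$$I=l(A,C)+l(B,D),\qquad J=l(A,B)+l(C,D).$$
Thus $T=u+u'$ and $apx-opt=J-I$.

The ingredients of the next lemma all appear in [6, Section 4]. The improvement comes from the way they are combined.

**Lemma 5.1.** *(i) $J\le bu+au'$; (ii) $au'\le bu+I$; (iii) $I\ge abT/(k+b)$.*

**Proof.** For (i), bound each edge between $A$ and $B$ by the path through $x$, and each edge between $C$ and $D$ by the path through $y$.

For (ii), apply Lemma 2.1 to the nodes $x,y$ and the sets $O_1,O_2$. This gives $u'\le l(x,C)+l(y,B)$. The claim follows from the summed triangle inequalities
$$a\,l(x,C)\le b\,l(x,A)+l(A,C),\qquad a\,l(y,B)\le b\,l(y,D)+l(B,D).$$

For (iii), note that $T\le l(v,O_1)+l(v',O_2)$ for all $v\in C$ and $v'\in B$. Sum over a perfect matching between $C$ and $B$, and use (1):
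$$bT\le2l(B)+2l(C)+I\le\Bigl(\frac{2b}a+1\Bigr)I=\frac{k+b}a\,I.\qquad\square$$

**Theorem 5.2.** *For two equal-sized sets, the worst-case ratio is $\rho_2=13-8\sqrt2$.*

**Proof.** Parts (i) and (ii) of the lemma give
$$J-I\le2bu.$$
Since $bu+au'=aT-(a-b)u$, parts (i) and (iii) give
$$J-I\le\frac{akT}{k+b}-(a-b)u.$$
Multiply the first inequality by $(a-b)/k$, multiply the second by $2b/k$, and add. The multipliers are nonnegative and sum to 1, and $u$ cancels. With $s=b/k$ and $T\le2opt/k$, we get
$$apx-opt\le\frac{2abT}{k+b}\le\frac{4s(1-s)}{1+s}\,opt.$$
The upper bound follows from
$$1+\frac{4s(1-s)}{1+s}=13-4\Bigl(1+s+\frac2{1+s}\Bigr)\le13-8\sqrt2,\tag{5}$$
where equality holds at $s=\sqrt2-1$.

For the lower bound we simplify the numerical example in the appendix of [6], which uses $s=0.415$. Let $k\to\infty$ and $b/k\to\sqrt2-1$. Take a pile $Z=A\cup C$ and a set $Y=B\cup D$, with $|A|=|D|=a$ and $|B|=|C|=b$. The lengths outside the pile are

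- 2 inside $B$ and between $B$ and $Z$;
- 1 between $D$ and $B\cup Z$;
- $k/a\in[1,2]$ inside $D$.

Every node $v$ has $l(v,Y)\ge k+b-2$, so $T\ge k+b-4$ by Lemma 2.3. The partition $A\cup B$, $C\cup D$, with both centers in $Z$, has value $k(k+b)=S^*+O(k)$. Its cost is $l(Y)+2ab$, whereas
$$opt\le l(Y)=\frac{k(k+b)}2-O(k).$$
Lemma 2.2 and the equality case of (5) complete the proof. □

## 6. Choosing the cheapest candidate

For every choice of $p$ centers, the algorithm of [6] solves a transportation problem to find a star partition of minimum value with these centers. It then compares these *candidates* by value. A natural improvement is to compare them by cost. We show that this does not give a constant below 2 that is valid for all $p$.

**Theorem 6.1.** *For each fixed $p\ge2$ there are instances with equal sizes $k\to\infty$ in which every candidate has cost at least*
$$\Bigl(2-\frac{4(1+\ln p)}{p+1}-o(1)\Bigr)opt.$$

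**Proof.** Divide $V$ into sets $V_1,\dots,V_p$ of size $k$. Let $H$ be a random graph on $V$ with edge probability $\eta=2(\ln p)/p<1$. Give length 1 to the edges of $H$, length $1+1/p$ to the other edges inside the sets $V_i$, and length 2 to the rest. Then $opt\le(p+1)k^2/2$.

Given $p$ centers, let every other node divide one unit equally among the centers adjacent to it in $H$, if there are any. Put $\delta=(1-\eta)^p$, so that $0<\delta\le p^{-2}$. With probability tending to 1, the following hold.

1. For every choice of centers, each center receives $(1-\delta)k+o(k)$ units, and $\delta n+o(n)$ nodes are adjacent to no center.
2. Every node has at most $\eta k+o(k)$ neighbors in each $V_i$.
3. Every set of $k$ nodes spans at most $\eta k^2/2+o(k^2)$ edges of $H$.

These follow from Hoeffding's inequality and a union bound. For the first two, use deviation $n^{2/3}$ over polynomially many events. For the third, use deviation $n^{5/3}$ over at most $2^n$ events. Fix such an $H$ and any choice of centers.

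For large $k$, each center receives at most $k-1$ units. Filling the remaining capacity with the unassigned nodes gives a fractional assignment of total length at most $n-p+n/p^2+o(n)$. The transportation problem has an integral optimum, so the same bound holds for a candidate. Each node attached by an edge outside $H$ contributes at least $1+1/p$. Hence there are at most $n/p+o(n)=k+o(k)$ such nodes. Call these nodes and the centers *exceptional*.

We count the edges of length less than 2 inside the sets of the candidate. At most $(1+o(1))k^2$ of them meet an exceptional node. At most $(p\eta/2+o(1))k^2$ belong to $H$, by property 3. Each of the rest joins two nodes of one $V_i$ that are both adjacent to their common center. By property 2 there are at most $(p\eta/2+o(1))k^2$ of these.

Each counted edge has length at least 1, so the cost is at least
$$(p-1-p\eta-o(1))k^2=(p-1-2\ln p-o(1))k^2.$$
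Comparing with the bound on $opt$ proves the claim. □

Two questions on the original algorithm remain open: its ratio for two sets of free sizes, and the constant in $2-\rho_p=\Theta(p^{-4})$. Theorem 4.4, together with Theorem 4.5 for $h=\lceil p/4\rceil$, places $p^4(2-\rho_p)$ between $1-o(1)$ and $512/27+o(1)$.
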